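# A log-squared law for random-weight filtering of diffusions with additive noise

Claude

*Autonomous unpublished manuscript*

**Summary.** Fearnhead, Papaspiliopoulos, Roberts and Stuart showed that a partially observed diffusion with gradient drift can be filtered without discretization error, at a cost per particle that does not grow with the number $n$ of observations in a fixed time window. We determine the optimal order of this cost for every smooth bounded drift with bounded derivatives, when the diffusion matrix is constant and non-degenerate and the observations lie on a dyadic grid. If the curl of the drift in the observed co-ordinates does not depend on the signal, a bounded expected number of observations suffices. Otherwise order $\log^2 n$ observations are necessary and sufficient. The lower bound covers all adaptive linear measurements of the data. It allows signed weights with a bounded moment of order greater than 2, and unknown normalizing factors whose reciprocal has bounded mean. For these same drifts, an unweighted draw with mean total variation error $\varepsilon\geq1/n$ requires order $\log^2(1/\varepsilon)$ observations, and this order is attained. If the Lévy area of the data is tabulated in one preliminary pass, exact signed weights have bounded expected cost for every drift in the class.

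*Keywords*: Bernoulli factory; Diffusions; High frequency data; Lévy area; Lower bounds; Particle filter; Wald's identity

## 1. Introduction

This paper asks how much of a high frequency data set a particle must look at if its weight is to account for all of it.

Random-weight particle filters (Fearnhead *et al.*, 2008) need only unbiased estimates of their importance weights. Fearnhead *et al.* (2010) used this freedom to weight a particle for $n$ observations while consulting a bounded expected number of them. Their construction uses a constant diffusion matrix and a gradient drift, so that Itô's formula removes the stochastic integral from the likelihood. They pointed out that a linear term may be added to the drift, and suggested that more general models could be handled by accepting discretization error. Their work does not determine for which models exactness is compatible with a cost that is free of $n$.

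We settle this for a constant diffusion matrix and a smooth bounded drift with bounded derivatives. Throughout, the time window is fixed, $n$ is a power of 2, and costs and errors are averaged over data from the model.

Our main result is a lower bound. Suppose that the curl of the drift in the observed co-ordinates depends on the signal. Then every exact method whose weights satisfy the moment conditions of Section 2 must take at least a constant times $\log^2 n$ measurements of the data. The measurements may be arbitrary adaptively chosen linear functionals, such as block averages or wavelet coefficients. The weights may be negative. They need only be unbiased up to an unknown function of the data, which is the freedom exploited by the Wald weights of Fearnhead *et al.* (2010).

We then construct exact signed weights of expected cost $O(\log^2n)$. The cost falls to $O(1)$ when the curl does not depend on the signal, so no intermediate order occurs. It also falls to $O(1)$, for every drift in the class, if the running Lévy area of the data has been stored. Finally, Wald's identity leads to an unweighted sampler with error $\varepsilon$ that reads $O\{\log^2(1/\varepsilon)\}$ observations. When the curl depends on the signal and $\varepsilon\geq 1/n$, this is optimal too.

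The closest theory concerns robustness of the filter. Clark (1978) and Davis (1980) studied its continuity in the observed path, for independent noises or under commutation conditions. Crisan *et al.* (2013) showed that continuity can fail otherwise, and that the Lévy area restores it. Our results give a computational counterpart of that distinction. For pathwise approximation of non-commutative equations from $k$ grid values, the best order of error is $k^{-1/2}$ (Clark and Cameron, 1980). Section 5 shows that the filter can be sampled with an error that is exponentially small in $\sqrt k$, from an expected number $k$ of randomly placed values.

For independent signal and observation noises, Crisan and Ortiz-Latorre (2017) gave discretizations of arbitrary polynomial order that use integrals along the whole observed path, and Ruzayqat and Jasra (2020) removed discretization bias by randomizing the resolution. Unbiased, exact or highly accurate simulation of diffusions is treated by Bally and Kohatsu-Higa (2015), Blanchet *et al.* (2026) and Chen *et al.* (2026). A squared logarithm is familiar as the cost of multilevel estimators in their borderline regime (Giles, 2008; see also Rhee and Glynn, 2015), and our upper bounds use that idea. We know of no earlier lower bound showing that it is unavoidable in filtering.

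Section 2 specifies the model and the class of algorithms, and Section 3 gives the lower bound. Sections 4 and 5 construct the weighted and unweighted methods. Section 6 contains two examples and Section 7 discusses limitations. Proofs are in the appendices.

## 2. The filtering problem and its cost

Let $Z=(Y,X)\in\mathbb R^{d_1}\times\mathbb R^{d_2}$, with $d=d_1+d_2$, solve

$$
\mathrm dZ_s=b(Z_s)\,\mathrm ds+\mathrm dB_s,\qquad s\in[0,1]. \tag{1}
$$

Here $B$ is a standard Brownian motion, $Y_0=y_0$ is known, and $X_0$ is independent of $B$ with a law $\pi_0$ that can be sampled. We always assume that $b$ is smooth and that $b$ and each of its derivatives are bounded. Any fixed horizon and any constant positive definite diffusion matrix can be reduced to this form, by rescaling time and applying the inverse of a lower triangular Cholesky factor.

The data are $\mathbf y=(Y_{k/n})_{k=1}^n$, with $n=2^N$ and $N\geq1$. Let $\mathbb P$ be the law of $Z$, with expectation $E$. Let $\mathbb W$ be its law when $b=0$, with expectation $E_0$. Girsanov's formula gives $\mathrm d\mathbb P/\mathrm d\mathbb W=e^I$, where $I=I_{[0,1]}$ and

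$$
I_J=\int_J b(Z_u)\cdot\mathrm dZ_u-\frac12\int_J|b(Z_u)|^2\,\mathrm du .
$$

Since $e^I$ has all moments, bounds that hold in every $L^q(\mathbb W)$ also hold in every $L^q(\mathbb P)$. Put $\Lambda(\mathbf y)=E_0(e^I\mid\mathbf y)$. We write $\pi_{\mathbf y}$ for the conditional law of the path given the data, and also for its $X_1$-marginal, the filter.

A *particle generator* is a randomized algorithm that makes a finite number $K$ of *reads* and returns a point $\hat X$ with a real weight $\mathcal W$. A read returns one real linear functional of $\mathbf y$, which may be chosen using all earlier answers. Define

$$
\mu_{\mathbf y}(f)=E\{\mathcal Wf(\hat X)\mid\mathbf y\},\qquad c(\mathbf y)=\mu_{\mathbf y}(1).
$$

Self-normalized averages over independent runs converge to $\mu_{\mathbf y}(f)/c(\mathbf y)$. Write $\|\nu\|_{\rm TV}=\sup_{|f|\leq1}|\nu(f)|$.

**Definition 1.** Let $\varepsilon\geq0$, $p>2$ and $V\geq1$. A generator is *$(\varepsilon,p,V)$-valid* if $c(\mathbf y)>0$ almost surely and

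$$
E\|\mu_{\mathbf y}/c(\mathbf y)-\pi_{\mathbf y}\|_{\rm TV}\leq\varepsilon,\qquad E|\mathcal W|^p\leq V,\qquad E\{1/c(\mathbf y)\}\leq V. \tag{2}
$$

It is *exact* if $\varepsilon=0$.

Some moment condition is needed, since otherwise we could read everything with probability $1/n$ and return weight 0 the rest of the time. The last condition prevents the generator from assigning negligible weight to difficult data sets. An unweighted generator, with $\mathcal W=1$, satisfies both conditions with $V=1$.

The optimal cost depends on the following property of the drift.

**Condition C.** For all $i,j\leq d_1$, the function $(\partial_jb_i-\partial_ib_j)(y,x)$ does not depend on $x$.

Condition C holds for gradient drifts, and for all drifts when $d_1=1$.

## 3. A lower bound for all particle generators

**Theorem 1.** Suppose that condition C fails for model (1), and fix $p>2$ and $V\geq1$. There are $\kappa>0$ and $n_0$, depending only on $b,y_0,\pi_0,p$ and $V$, such that every $(\varepsilon,p,V)$-valid generator satisfies

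$$
E(K)\geq\kappa\log^2\min(n,1/\varepsilon)
$$

whenever $\min(n,1/\varepsilon)\geq n_0$. In particular, $E(K)\geq\kappa\log^2n$ for exact generators when $n\geq n_0$.

Appendix A contains the proof, which is of Cramér–Rao type. Small fast loops in a driving path are known to create a macroscopic drift through their area (Sussmann, 1991). We spread such a perturbation evenly over $L$ dyadic scales. A correlation of size $1/L$ at each scale changes the area by an amount of order 1. This moves the filter by order 1 when the curl depends on the signal.

However, $k$ adaptive linear reads carry Fisher information only $O(k/L^2)$ about the perturbation. A generator with bounded moments can therefore respond correctly only if $k$ is at least of order $L^2$. Validity forces a correct response for $L$ of order $\log\min(n,1/\varepsilon)$.

## 4. Exact random weights

### 4.1. A second-order approximation

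A dyadic interval $J=[s,t]$ has *level* $\ell$ if $|J|=2^{-\ell}$. We denote its midpoint by $m$, its halves by $J-$ and $J+$, and the increment $Z_t-Z_s$ by $\Delta_J$. Let $\mathcal F_\ell$ be generated by $\mathbf y$ and the values of $Z$ at multiples of $2^{-\ell}$. For $J$ of level $\ell$, set

$$
F_J=E_0(e^{I_J}\mid\mathcal F_\ell),\qquad
\zeta_J=E_0\Big\{\int_J(Z_u-Z_s)\otimes\mathrm dZ_u\Bigm|\mathcal F_\ell\Big\}.
$$

These depend only on $Z_s$, $Z_t$ and the data in $J$. The ideal weight for the proposal $X_0\sim\pi_0$, $X_1\sim N(X_0,\mathrm{Id})$ is $F_{[0,1]}$. By the Markov property,

$$
F_J=E_0(F_{J-}F_{J+}\mid\mathcal F_\ell). \tag{3}
$$

Let $\beta_{ij}=\partial_ib_j+b_ib_j$ and write $\beta:\zeta=\sum_{i,j}\beta_{ij}\zeta_{ij}$. Define

$$
\Xi_J=1+b(Z_s)\cdot\Delta_J+\beta(Z_s):\zeta_J,\qquad r_J=F_J-\Xi_J. \tag{4}
$$

The remainder $r_J$ has size $|J|^{3/2}$.

### 4.2. Estimating the iterated integral

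Let $\bar Y$ be the linear interpolation of the data and write $u\wedge v=u\otimes v-v\otimes u$. The *running Lévy area* is

$$
\mathcal A_{k/n}=\frac12\sum_{i=0}^{k-1}Y_{i/n}\wedge Y_{(i+1)/n}.
$$

It can be tabulated in $O(n)$ operations without knowing $b$.

Under $\mathbb W(\cdot\mid\mathcal F_\ell)$ the co-ordinates of $Z$ are independent and have piecewise linear means. Hence

$$
\zeta_J=\tfrac12(\Delta_J\otimes\Delta_J-|J|\,\mathrm{Id})+\alpha_J,
$$

where $\alpha_J$ is antisymmetric and vanishes if $\ell\geq N$. For $\ell<N$ its $XX$-block is zero, and

$$
\alpha_J^{YX}=\Big\{\frac1{|J|}\int_J\bar Y_u\,\mathrm du-\frac{Y_s+Y_t}2\Big\}\otimes(X_t-X_s), \tag{5}
$$

$$
\alpha_J^{YY}=\mathcal A_t-\mathcal A_s-\tfrac12Y_s\wedge Y_t
=\sum_{k=\ell}^{N-1}\ \sum_{J'\subseteq J,\ |J'|=2^{-k}}\tfrac12\Delta^Y_{J'-}\wedge\Delta^Y_{J'+}. \tag{6}
$$

The last expression is Lévy's decomposition of the area into triangles.

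We form an unbiased estimator $\hat\zeta_J$ as follows. In (5), replace the time average by the value of $\bar Y$ at a uniform time in $J$. If $\mathcal A$ is stored, evaluate (6) exactly. Otherwise choose $k$ uniformly, choose $J'$ uniformly at that level, and multiply the selected term by $(N-\ell)2^{k-\ell}$. Then average $N^2$ independent copies of this draw. Substituting $\hat\zeta_J$ in (4) defines $\hat\Xi_J$.

### 4.3. A branching estimator

The next construction is a randomized version of the dyadic argument behind the sewing lemma (Gubinelli, 2004; Feyel *et al.*, 2008). Put

$$
\hat e_J=\hat\Xi_{J-}\hat\Xi_{J+}-1-b(Z_s)\cdot\Delta_J-\beta(Z_s):(\hat\zeta_{J-}+\hat\zeta_{J+}+\Delta_{J-}\otimes\Delta_{J+}), \tag{7}
$$

using the same draws of $\hat\zeta_{J\pm}$ throughout. Given $Z_s$ and $Z_t$, generate $\hat r_J$ recursively.

*Step 1*: draw $Z_m$ from $\mathbb W(\cdot\mid\mathcal F_\ell)$. Thus $Y_m$ is read if $m$ is an observation time, and every unobserved co-ordinate is drawn from a Brownian bridge.

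*Step 2*: using fresh randomness, select and evaluate just one of the following four expressions:

$$
\hat r_J=\begin{cases}
\hat e_J/0.15&\text{with probability }0.15,\\
\hat r_{J-}\hat\Xi_{J+}/0.4&\text{with probability }0.4,\\
\hat\Xi_{J-}\hat r_{J+}/0.4&\text{with probability }0.4,\\
\hat r_{J-}\hat r_{J+}/0.05&\text{with probability }0.05.
\end{cases} \tag{8}
$$

The calls form a Galton–Watson tree with mean offspring $0.9$, so their expected number is 10. The generator returns $\hat X=X_1$ and $\mathcal W=\hat\Xi_{[0,1]}+\hat r_{[0,1]}$.

By *cost* we mean the total number of reads, table look-ups, simulated path values and evaluations of $b$ or $\nabla b$. In this section the number of arithmetic operations is proportional to the cost. All our algorithms read only individual observations.

**Theorem 2.** For model (1) there are exact generators with the following expected costs:

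(a) at most $C\log^2n$, for every drift;

(b) at most $C$, for every drift, if the table $\mathcal A$ is available;

(c) at most $C$, without the table, if condition C holds.

Each is $(0,p,V_p)$-valid for every $p>2$, and

$$
E_0(\mathcal W\mid\mathbf y,X_0,X_1)=\gamma(\mathbf y)F_{[0,1]}, \tag{9}
$$

where $\gamma=1$ in cases (a) and (b), and $\gamma>0$ in case (c). The constant $C$ depends only on $b$, and $V_p$ only on $b$ and $p$.

Appendix B gives the proof and the modification needed for case (c).

Identity (9) is conditional on both end points, and $\gamma$ is common to all particles. Thus $\mathcal W$ can replace the Girsanov factor in the particle filter of Fearnhead *et al.* (2010), one window at a time. The weights can be negative. They have positive conditional means and almost surely finite conditional fourth moments, so the Wald construction of that paper applies to them.

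## 5. Unweighted sampling by Wald's identity

We now remove the weights at the price of a small error. Let $L\geq2$ be an integer and $\ell_0=\lceil2\log_2L\rceil$. Define

$$
I^{(\ell)}=\sum_{|J|=2^{-\ell}}b(Z_s)\cdot\Delta_J,\qquad T_J=\{b(Z_m)-b(Z_s)\}\cdot\Delta_{J+},
$$

so that $I^{(\ell+1)}-I^{(\ell)}=\sum_{|J|=2^{-\ell}}T_J$. The correction to the coarse log-likelihood is

$$
\Phi=I^{(\ell_0+L)}-I^{(\ell_0)}-\frac12\int_0^1|b(Z_u)|^2\,\mathrm du .
$$

Given the path, $\tilde\Phi=L2^\ell T_J-\frac12|b(Z_U)|^2$ is unbiased for $\Phi$. Here $\ell$ is uniform on $\{\ell_0,\dots,\ell_0+L-1\}$, $J$ is uniform at that level, and $U$ is uniform on $[0,1]$. Appendix C shows that, for a suitable $C_0=C_0(b)$, the set $\mathcal G$ of paths satisfying

$$
|\Phi|\leq C_0,\qquad \sup|\tilde\Phi|\leq C_0L^2,\qquad E(\tilde\Phi^2\mid Z)\leq C_0^2L^2,\qquad I^{(\ell_0)}\leq C_0\sqrt L \tag{10}
$$

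has $\mathbb W(\mathcal G^c)\leq Ce^{-L}$.

### 5.1. A bounded estimator

Rejection sampling requires a bounded estimator of $\Phi$. Run a random walk $R_j$ whose steps are independent draws of $\tilde\Phi/(C_0L^2)$, clipped to $[-1,1]$. Stop at

$$
\tau=\min\big[L^2,\ \inf\{j:|R_j|>5\}\big].
$$

Then $|R_\tau|\leq6$. For a fixed path in $\mathcal G$ no clipping occurs, and Wald's identity and Kolmogorov's inequality give

$$
E(R_\tau\mid Z)=(1-q)\Phi/C_0,\qquad q:=1-E(\tau\mid Z)/L^2\leq1/16 .
$$

It remains to divide by $1-q$. Each further walk supplies a $q$-coin: report heads with probability $1-\tau/L^2$. Huber (2016) gives an algorithm that turns $q$-coins into an $aq$-coin, for known $a>1$ and $\eta\in(0,1)$ with $aq\leq1-\eta$, using at most $9.5a/\eta$ flips on average. We take $a=2$ and $\eta=\frac12$.

Draw $G$ with $P(G=i)=2^{-i-1}$, $i\geq0$, and flip $G$ of these $2q$-coins. All show heads with probability $1/\{2(1-q)\}$. Therefore

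$$
\hat\Phi=2C_0R_\tau\,\mathbf 1(\text{all heads})
$$

is unbiased for $\Phi$ on $\mathcal G$, and $|\hat\Phi|\leq C_1:=12C_0$. To control the cost outside $\mathcal G$, we stop any call of Huber's algorithm after $\lceil e^{L/4}\rceil$ flips and report tails.

### 5.2. The sampler

*Step 1*: draw a new path from $\mathbb W(\cdot\mid\mathbf y)$ on the grid of level $\ell_0$. Continue with probability $\min\{1,\exp(I^{(\ell_0)}-C_0\sqrt L)\}$, and otherwise restart.

*Step 2*: draw $\nu\sim\text{Poisson}(2C_1)$ and conditionally independent copies $\hat\Phi_1,\dots,\hat\Phi_\nu$, revealing the same path at further times as required. Return $X_1$ with probability $\prod_{i=1}^\nu\{(C_1+\hat\Phi_i)/(2C_1)\}$, and otherwise restart.

Step 2 is the Poisson estimator (Beskos *et al.*, 2006) used as an acceptance probability. The observations needed in step 1 are read only once.

**Theorem 3.** Consider model (1) with any $n=2^N$ and $0<\varepsilon\leq\frac12$. For a suitable $L=O\{\log(1/\varepsilon)\}$, the output of the sampler satisfies

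$$
E\|\mathrm{law}(\hat X\mid\mathbf y)-\pi_{\mathbf y}\|_{\rm TV}\leq\varepsilon,\qquad E(K)\leq C\log^2(1/\varepsilon).
$$

Its expected total cost is at most $C\exp\{C\sqrt{\log(1/\varepsilon)}\}$. The constants depend only on $b$.

The proof is in Appendix C. The three theorems together give the classification.

**Corollary 1.** In model (1), fix $p>2$ and $V\geq V_p$.

(a) The infimum of $E(K)$ over $(0,p,V)$-valid generators is bounded in $n$ if condition C holds. Otherwise it is of exact order $\log^2n$ as $n\to\infty$.

(b) If condition C fails, the infimum of $E(K)$ over unweighted generators with mean total variation error at most $\varepsilon$ is of exact order $\log^2(1/\varepsilon)$ as $\varepsilon\to0$, uniformly in $n\geq1/\varepsilon$.

## 6. Illustration of the results

### 6.1. Example 1: correlated noise

Consider the classical model

$$
\mathrm dY=h(X)\,\mathrm ds+\mathrm dB,\qquad \mathrm dX=a(X)\,\mathrm ds+\sigma\,\mathrm dB'+\rho\,\mathrm dB .
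$$

Here $B$ and $B'$ are independent, $\sigma$ and $\rho$ are constant, $\sigma$ is invertible, and $a$ and $h$ are smooth and bounded with bounded derivatives. Replacing $X$ by $\sigma^{-1}(X-\rho Y)$ gives model (1), with observed drift $h(\sigma x+\rho y)$. Condition C says that the antisymmetric part of $(\nabla h)\rho$ is constant. Thus independent noises permit a bounded cost. When $d_1\geq2$, an arbitrarily small correlation can raise the optimal order to $\log^2n$.

### 6.2. Example 2: a tracer in an unknown flow

In Lagrangian data assimilation (Apte *et al.*, 2008) a flow is inferred from the path of a tracer. Suppose that the tracer $Y\in\mathbb R^2$ satisfies $\mathrm dY=u(Y;X)\,\mathrm ds+\mathrm dB$, and that $(Y,X)$ follows model (1). Condition C fails precisely when the vorticity of $u$ depends on the hidden state. Exact filtering then needs order $\log^2n$ linear reads. Recording one extra number with each position, the signed area swept out so far, makes the expected cost per particle bounded.

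## 7. Discussion

Within model (1), the frequency-independent cost found by Fearnhead *et al.* (2010) extends exactly to the drifts satisfying condition C. For the others, no bounded expected number of linear summaries suffices under the moment conditions (2), whereas a table of quadratic summaries does.

Theorem 1 counts the reads needed to produce one particle. A population may share reads, and we do not claim that the bound multiplies by the number of particles. The theorem leaves open the case $p=2$. In theorem 3 it is the number of reads that is shown to be optimal, and the total cost may be improvable. We have not treated unbounded drifts, which include the numerical examples of Fearnhead *et al.* (2010), or state-dependent diffusion matrices. Nor have we tracked the dependence of the constants on dimension and horizon, or tuned the algorithms for practical use.

## Appendix A: Proof of theorem 1

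Let $\xi\in\mathbb R^{nd_1}$ collect the increments $\sqrt n\,(Y_{k/n}-Y_{(k-1)/n})$. Under $\mathbb W$ it is standard Gaussian.

We discard redundant reads and orthonormalize the rest. The generator then observes $g_j=\langle v_j,\xi\rangle$, where the $v_j$ are orthonormal and $v_j$ depends on its internal randomness and on $g_1,\dots,g_{j-1}$. After the stopping time $K$, continue the sequence to a basis.

Let $P_j$ project onto the span of $v_1,\dots,v_j$, and put $Q_j=\mathrm{Id}-P_j$. By induction, given the history at step $j$, the vector $Q_j\xi$ is standard Gaussian on the range of $Q_j$ under $\mathbb W$. In particular the $g_j$ are independent standard normal variables. Let $\mathcal T$ be the history at time $K$, including all internal randomness.

### A.1. Adaptive Gaussian measurements

Fix a symmetric matrix $A$ of operator norm at most 1. Put $S=\langle\xi,A\xi\rangle-\operatorname{tr}A$ and

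$$
S_j=\langle P_j\xi,AP_j\xi\rangle-\operatorname{tr}(P_jAP_j),\qquad
M_k=\max_{j\leq \min(k,nd_1)}\{|S_j|+2|P_j\xi|+\sqrt{2j}\}.
$$

**Lemma 1.** For every finite $q\geq1$, $\|M_k\|_{L^q(\mathbb W)}\leq C_q\sqrt k$. For $1\leq q<2$,

$$
\|M_K\|_{L^q(\mathbb P)}\leq C_q\sqrt{1+E(K)}.
$$

The constants do not depend on $n$, $A$ or the generator.

*Proof.* Let $u_j=Q_jAP_j\xi$ and $t_j=\langle v_j,u_{j-1}\rangle$. Then $t_j$ is predictable and

$$
S_j-S_{j-1}=(g_j^2-1)\langle v_j,Av_j\rangle+2g_jt_j. \tag{11}
$$

Also $u_j=Q_ju_{j-1}+g_jQ_jAv_j$ and $|Q_ju_{j-1}|^2=|u_{j-1}|^2-t_j^2$. Expanding $|u_j|^2$ and summing gives

$$
\sum_{j\leq k}t_j^2\leq\sum_{j\leq k}g_j^2+2\sum_{j\leq k}g_j\langle Q_ju_{j-1},Av_j\rangle .
$$

The coefficient of $g_j$ in the last sum is predictable and bounded by $|P_{j-1}\xi|$, whose $L^q$-norm is at most $C_q\sqrt j$. Burkholder's and Minkowski's inequalities therefore give $\|\sum_{j\leq k}t_j^2\|_q\leq C_qk$. The Burkholder–Rosenthal inequality applied to (11) now gives $\|\max_{j\leq k}|S_j|\|_q\leq C_q\sqrt k$. This proves the first assertion, which then also holds under $\mathbb P$.

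For the second, take $k=\lceil1+E(K)\rceil$ and $\eta\in(q/2,1)$. Hölder's and Markov's inequalities yield

$$
E(M_K^q)\leq E(M_k^q)+\sum_{i\geq1}E(M_{2^ik}^q;\,K>2^{i-1}k)\leq Ck^{q/2}\Big(1+\sum_{i\geq1}2^{iq/2-i\eta}\Big).\qquad\square
$$

**Lemma 2.** Let $G(\xi)$ have Gaussian Sobolev derivatives up to order 2 in every $L^q(\mathbb W)$. Then

$$
\big|E_0\{SG-\operatorname{tr}(A\nabla^2G)\mid\mathcal T\}\big|\leq M_K\,E_0\{|G|+|\nabla G|+\|\nabla^2G\|_{\rm HS}\mid\mathcal T\},
$$

where HS denotes the Hilbert–Schmidt norm.

*Proof.* By density we may suppose that $G$ is a polynomial. With $P=P_K$ and $Q=Q_K$,

$$
S=S_K+2\langle QAP\xi,Q\xi\rangle+\{\langle Q\xi,AQ\xi\rangle-\operatorname{tr}(QAQ)\}.
$$

Gaussian integration by parts in $Q\xi$ gives

$$
E_0(SG\mid\mathcal T)=E_0\{S_KG+2\langle QAP\xi,\nabla G\rangle+\operatorname{tr}(QAQ\nabla^2G)\mid\mathcal T\}.
$$

Finally, $|QAP\xi|\leq|P\xi|$, and $A-QAQ=PA+QAP$ has Hilbert–Schmidt norm at most $\sqrt{2K}$. $\square$

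### A.2. A perturbation of the area

Relabel the observed co-ordinates so that $\Omega=\partial_2b_1-\partial_1b_2$ depends on $x$. Fix $\delta=2^{-r}$ and an integer $L$ with $r+2\leq L\leq N$. Put

$$
f=\Omega(Z_1),\qquad H=\int_{1-\delta}^1\Omega(Z_u)\,\mathrm du,\qquad \Gamma=E_0(fe^I\mid\mathbf y)=\Lambda\,\pi_{\mathbf y}(f).
$$

Let $\varphi_J$ be the continuous tent function supported on $J$, with slope $|J|^{-1/2}$ on $J-$ and slope $-|J|^{-1/2}$ on $J+$. For each dyadic $J\subseteq[1-\delta,1]$ of level $r,\dots,L-2$, let $h_J=\varphi_J\mathbf e_1$ and $k_J=\varphi_{J-}\mathbf e_2$.

These paths are orthonormal in the Cameron–Martin space and linear between observation times. They therefore correspond to orthonormal vectors in the space of $\xi$. Let $A$ interchange $h_J$ and $k_J$ for every $J$, and vanish on the orthogonal complement. Then $\|A\|=1$. Moreover $S$ is twice a sum of at most $2^L$ independent products of two standard normal variables, so

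$$
\|S\|_{L^2(\mathbb P)}\leq C\|S\|_{L^4(\mathbb W)}\leq C2^{L/2}. \tag{12}
$$

**Lemma 3.** Let $\lambda=(L-r-1)/(4\sqrt2)$. There are a path functional $R$ and a function $\Theta(\mathbf y)$, with every $L^q(\mathbb P)$-norm bounded independently of $n,L$ and $r$, such that

$$
\operatorname{tr}(A\nabla^2\Lambda)=\Lambda\,\pi_{\mathbf y}(\lambda H+R),\qquad
\operatorname{tr}(A\nabla^2\Gamma)=\Lambda\,\pi_{\mathbf y}\{f(\lambda H+R)\},
$$

and $|G|+|\nabla G|+\|\nabla^2G\|_{\rm HS}\leq\Lambda\Theta$ for $G=\Lambda$ and $G=\Gamma$.

*Proof.* Let $D$ be the Malliavin derivative with respect to $Z-Z_0$ under $\mathbb W$. We use two standard facts (Nualart, 2006, chapter 1). First, since $b$ and its derivatives are bounded, $I$, $e^I$ and $fe^I$ have two Malliavin derivatives in every $L^q$, uniformly in $Z_0$. Secondly, derivatives in the directions of $\xi$ commute with conditioning on $\xi$. The last assertion follows with

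$$
\Theta=C\,\pi_{\mathbf y}(1+|DI|^2+\|D^2I\|_{\rm HS}).
$$

The paths $h_J$ and $k_J$ vanish at time 1, so they leave $f$ unchanged. The trace formulae therefore hold if we define $R$ by

$$
\lambda H+R=2\sum_J\{D_{h_J}D_{k_J}I+(D_{h_J}I)(D_{k_J}I)\}.
$$

By Bessel's inequality the products contribute at most $|DI|^2$ in absolute value. Direct differentiation gives

$$
\begin{aligned}
D_{h_J}D_{k_J}I={}&\int\{\varphi_{J-}\dot\varphi_J\,\partial_2b_1(Z)+\varphi_J\dot\varphi_{J-}\,\partial_1b_2(Z)\}\,\mathrm du\\
&+\int\varphi_J\varphi_{J-}\{\partial_1\partial_2b(Z)\cdot\mathrm dZ-\tfrac12\partial_1\partial_2|b|^2(Z)\,\mathrm du\}.
\end{aligned}
$$

At level $\ell$ the functions $\varphi_J\varphi_{J-}$ are bounded by $2^{-\ell}$ and have disjoint supports. The second line, summed over that level, is thus $O(2^{-\ell})$ in $L^q$. For the first line,

$$
\int\varphi_{J-}\dot\varphi_J\,\mathrm du=-\int\varphi_J\dot\varphi_{J-}\,\mathrm du=\frac{|J|}{8\sqrt2}.
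$$

Freezing $Z$ at the left end of $J$ shows that the first line equals $(8\sqrt2)^{-1}\int_J\Omega(Z_u)\,\mathrm du+O(|J|^{3/2})$ in $L^q$. Each of the $L-r-1$ levels therefore contributes $H/(8\sqrt2)+O(2^{-\ell/2})$, and the errors are summable. $\square$

### A.3. Completion of the proof

Constants may now depend on $p$ and $V$. Add $d_1$ reads so that $Y_1$ is known. Then $\mathcal W$ and $U=\mathcal W\,\Omega(Y_1,\hat X)$ are $\mathcal T$-measurable. Define the bias

$$
\mathcal E(\mathbf y)=E(U\mid\mathbf y)-c(\mathbf y)\pi_{\mathbf y}(f).
$$

It satisfies

$$
|\mathcal E|\leq C\,E(|\mathcal W|\mid\mathbf y)\min(1,\|\mu_{\mathbf y}/c-\pi_{\mathbf y}\|_{\rm TV}).
$$

Hölder's inequality and (2) give $\|\mathcal E\|_{L^2(\mathbb P)}\leq C\varepsilon^\theta$, where $\theta=\frac12-\frac1p$. Choose

$$
L=\lfloor2\theta\log_2\min(n,1/\varepsilon)\rfloor\leq N .
$$

By (12), both $|E(S\mathcal E)|$ and $\lambda E|\mathcal E|$ are then bounded by a constant.

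Now $E(S\mathcal E)=E_0\{S(U\Lambda-\mathcal W\Gamma)\}$. We apply lemma 2 with $G=\Lambda$ and $G=\Gamma$. By lemma 3, the resulting error is at most $CE(|\mathcal W|M_K\Theta)$. Since $p>2$, Hölder's inequality and lemma 1 bound this by $C\sqrt{1+E(K)}$. Consequently

$$
\big|E_0\{U\operatorname{tr}(A\nabla^2\Lambda)-\mathcal W\operatorname{tr}(A\nabla^2\Gamma)\}\big|\leq C\sqrt{1+E(K)}.
$$

By lemma 3 the expectation on the left equals

$$
\lambda E\{U\pi_{\mathbf y}(H)-\mathcal W\pi_{\mathbf y}(fH)\}+O(1)
=-\lambda E\{c\operatorname{cov}(f,H\mid\mathbf y)\}+\lambda E\{\mathcal E\,\pi_{\mathbf y}(H)\}+O(1).
$$

Hence

$$
\lambda E\{c\operatorname{cov}(f,H\mid\mathbf y)\}\leq C\sqrt{1+E(K)}. \tag{13}
$$

It remains to bound the covariance from below. Let $v$ be the conditional variance of $f$ under $\mathbb P$ given the whole path of $Y$. It does not depend on $n$.

Given that path, the law of $X_1$ under $\mathbb P$ is equivalent to its law under $\mathbb W$, which has a positive density. The set of $y$ for which $\Omega(y,\cdot)$ is non-constant is open and non-empty, and $Y_1$ lies in it with positive probability. Thus $E\sqrt v>0$. Since $\operatorname{var}(f\mid\mathbf y)\geq E(v\mid\mathbf y)$, the Cauchy–Schwarz inequality gives

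$$
E\{c\operatorname{var}(f\mid\mathbf y)\}\geq E(cv)\geq(E\sqrt v)^2/V=:v_0>0 .
$$

Also $\|H-\delta f\|_{L^2(\mathbb P)}\leq C\delta^{3/2}$ and $\|c\|_{L^2(\mathbb P)}\leq V^{1/p}$. Therefore

$$
E\{c\operatorname{cov}(f,H\mid\mathbf y)\}\geq\delta v_0-C\delta^{3/2}.
$$

Fix $r$, independently of $n$, $\varepsilon$ and the generator, so that the right-hand side is at least $\delta v_0/2$. Inequality (13) then gives $L-r-1\leq C\sqrt{1+E(K)}$ whenever $L\geq r+2$. Taking $n_0$ sufficiently large proves the theorem. $\square$

## Appendix B: Proof of theorem 2

Fix $p\geq2$. If $U$ depends on the path on $J=[s,t]$ and on independent auxiliary variables, write

$$
\|U\|=\sup_zE_0(|U|^p\mid Z_s=z)^{1/p}.
$$

For such variables on the two halves of an interval, with independent auxiliary variables, the Markov property gives $\|U_-U_+\|\leq\|U_-\|\,\|U_+\|$. Constants below do not depend on $n$ or $J$.

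### B.1. Local estimates

We claim that

$$
\|\hat\zeta_J\|\leq C|J|,\qquad\|\hat\Xi_J-1\|\leq C|J|^{1/2},\qquad\|r_J\|+\|\hat e_J\|\leq C|J|^{3/2}. \tag{14}
$$

Brownian scaling and Jensen's inequality bound the norms of $\zeta_J$, and of the estimator of (5), by $C|J|$. A single draw for (6) has norm at most $CN|J|$. The Marcinkiewicz–Zygmund inequality, applied conditionally on the data, shows that the average of $N^2$ draws is within $C|J|$ of its conditional mean in this norm. This proves the first two bounds.

By Itô's formula, $e^{I_J}=1+\int_Je^{I_{[s,u]}}b(Z_u)\cdot\mathrm dZ_u$ and

$$
\Big\|e^{I_{[s,u]}}b_j(Z_u)-b_j(Z_s)-\sum_i\beta_{ij}(Z_s)(Z_u^i-Z_s^i)\Big\|\leq C(u-s).
$$

Burkholder's inequality followed by conditioning gives the bound for $r_J$. Finally,

$$
\begin{aligned}
\hat e_J={}&\{b(Z_m)-b(Z_s)-(\Delta_{J-}\cdot\nabla)b(Z_s)\}\cdot\Delta_{J+}+\{\beta(Z_m)-\beta(Z_s)\}:\hat\zeta_{J+}\\
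&+\big[(\hat\Xi_{J-}-1)(\hat\Xi_{J+}-1)-\{b(Z_s)\cdot\Delta_{J-}\}\{b(Z_s)\cdot\Delta_{J+}\}\big],
\end{aligned}
$$

and each of the three terms has norm at most $C|J|^{3/2}$.

### B.2. Cases (a) and (b)

For the analysis only, let $\hat r_J^M$ be obtained by stopping recursion (8) at level $M$ and using the true remainders there.

Additivity of the iterated integral gives

$$
E_0(\zeta_{J-}+\zeta_{J+}+\Delta_{J-}\otimes\Delta_{J+}\mid\mathcal F_\ell)=\zeta_J .
$$

Hence $E_0(\hat e_J\mid\mathcal F_\ell)=E_0(\Xi_{J-}\Xi_{J+}\mid\mathcal F_\ell)-\Xi_J$. Estimators on the two halves are independent given $\mathcal F_{\ell+1}$. Backward induction and (3) now yield

$$
E_0(\hat r_J^M\mid\mathcal F_\ell)=E_0\{(\Xi_{J-}+r_{J-})(\Xi_{J+}+r_{J+})\mid\mathcal F_\ell\}-\Xi_J=r_J. \tag{15}
$$

Let $\vartheta_\ell$ be the maximum of $(|J|^{-3/2}\|\hat r_J^M\|)^p$ over intervals of level $\ell$. The two middle branches of (8) together carry the factor

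$$
2(0.4)^{1-p}2^{-3p/2}=0.8\,(0.4\cdot2^{3/2})^{-p}\leq0.8 .
$$

Thus (14) gives a constant $C_2$ such that $\vartheta_M\leq C_2$ and

$$
\vartheta_\ell\leq C_2+0.8(1+C2^{-\ell/2})^p\vartheta_{\ell+1}+C2^{-3p\ell/2}\vartheta_{\ell+1}^2. \tag{16}
$$

Choose $\ell_1$ so that, for $\ell\geq\ell_1$, the linear coefficient is at most $0.85$ and the quadratic coefficient is at most $0.05/(10C_2)$. Induction gives $\vartheta_\ell\leq10C_2$ for $\ell_1\leq\ell\leq M$. At most $\ell_1$ further applications of (16) bound $\vartheta_0$ independently of $M$ and $n$.

The tree is almost surely finite, so $\hat r^M_{[0,1]}\to\hat r_{[0,1]}$ almost surely. Fatou's lemma gives the moment bound for the limit, and uniform integrability preserves (15). This proves (9) with $\gamma=1$.

It follows that $\mu_{\mathbf y}=\Lambda\pi_{\mathbf y}$ and $c=\Lambda$. Therefore $E(1/c)=1$, and $E|\mathcal W|^p=E_0(\Lambda|\mathcal W|^p)$ is bounded by the Cauchy–Schwarz inequality and the moment bound at order $2p$. Each node of the tree costs $O(N^2)$ without the table and $O(1)$ with it.

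### B.3. Case (c)

Let $b_Y$ denote the first $d_1$ components of $b$, and define

$$
g(y,x)=(b_Y(y,0),0),\qquad b'=b-g,\qquad \beta'_{ij}=\partial_ib'_j+b'_ib'_j,
$$

$$
\psi=\tfrac12(\operatorname{div}b'+|b'|^2-\operatorname{div}b-|b|^2).
$$

By condition C the $YY$-block of $\beta'$ is symmetric. Thus

$$
\Xi'_J=1+b'(Z_s)\cdot\Delta_J+\beta'(Z_s):\zeta_J+\psi(Z_s)|J|
$$

does not involve $\alpha_J^{YY}$, and its estimator $\hat\Xi'_J$ needs only $O(1)$ reads.

For $J$ of level $N$ put $\gamma_J=\exp[-\frac12\{g(Z_s)+g(Z_t)\}\cdot\Delta_J]$, which is a function of the data. For coarser intervals put $\gamma_J=\gamma_{J-}\gamma_{J+}$. Then $F'_J=\gamma_JF_J$ satisfies (3) for $\ell<N$.

At level $N$ we have $\zeta_J=\frac12(\Delta_J\otimes\Delta_J-|J|\mathrm{Id})$. Taylor expansion of $\gamma_J$, with all coefficients evaluated at $Z_s$, gives

$$
\begin{aligned}
\gamma_J\Xi_J&=1+b'\cdot\Delta_J+\tfrac12\beta':(\Delta_J\otimes\Delta_J)-\tfrac12|J|(\operatorname{div}b+|b|^2)+O(|J|^{3/2})\\
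&=\Xi'_J+O(|J|^{3/2})
\end{aligned}
$$

in the norm $\|\cdot\|$, for every $p$. At this level set

$$
\hat r'_J=\gamma_J(\Xi_J+\hat r_J)-\Xi'_J .
$$

Section B.2, applied to the tree rooted at $J$, and Hölder's inequality show that $\hat r'_J$ is conditionally unbiased for $F'_J-\Xi'_J$ and has norm at most $C|J|^{3/2}$. It needs no area estimates, because $\alpha$ vanishes at level $N$ and all finer levels.

At levels $\ell<N$ use (7) and (8) with primed quantities, subtracting the additional term $\psi(Z_s)|J|$ in (7). No $YY$-area is needed here either. The expansion of $\hat e_J$ gains only the term $\frac12|J|\{\psi(Z_m)-\psi(Z_s)\}$, which is $O(|J|^{3/2})$. The inductions (15) and (16) therefore apply, starting at level $N$.

Hence $\mathcal W=\hat\Xi'_{[0,1]}+\hat r'_{[0,1]}$ satisfies (9) with $\gamma=\gamma_{[0,1]}$, and has bounded moments and bounded expected cost. The factor $\gamma$ itself is never computed. Finally, $c=\gamma\Lambda$, and $E_0(\gamma_J^{-1}\mid Z_s)\leq1+C/n$ at level $N$. So $E(1/c)=E_0(\gamma^{-1})\leq e^C$. $\square$

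## Appendix C: Proof of theorem 3

### C.1. The probability of $\mathcal G$

We work under $\mathbb W$. At any one level, the variables $\chi_J=(|\Delta_{J-}|^2+|\Delta_{J+}|^2)/|J|$ are independent $\text{gamma}(d,1)$ variables, and $|T_J|\leq C|J|\chi_J$.

Fewer than $2^{\ell_0+L}\leq2L^22^L$ intervals are involved, and $\mathbb W(\chi_J>4L)\leq2^de^{-2L}$. So all the $\chi_J$ are at most $4L$, except with probability $Ce^{-L}$. This gives the second bound in (10).

Next,

$$
E_0\exp\{\chi_J^2\mathbf 1(\chi_J\leq4L)/(8L)\}\leq1+C_3/(8L),\qquad C_3=E_0(\chi_J^2e^{\chi_J/2}).
$$

Since $2^\ell\geq L^2$, Chernoff's inequality shows that the average of $\chi_J^2\mathbf 1(\chi_J\leq4L)$ over level $\ell$ exceeds $C_3+16$ with probability at most $e^{-2L}$. A union bound over the $L$ levels gives the third bound in (10).

Except with probability $Ce^{-L}$, the oscillation of $Z$ on every interval of level $\ell_0$ is at most $C/\sqrt L$. On that event the stochastic integral $I^{(\ell_0+L)}-I^{(\ell_0)}$ has quadratic variation at most $C/L$. The quadratic variation of $I^{(\ell_0)}$ is always at most $\sup|b|^2$. The exponential martingale inequality gives the first and fourth bounds in (10), for sufficiently large $C_0$. Thus $\mathbb W(\mathcal G^c)\leq Ce^{-L}$.

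### C.2. Accuracy

Regard each proposal as a whole path, revealed only where needed. Let $a_1(Z)$ and $a_2(Z)$ be the conditional probabilities of passing steps 1 and 2. Put $\Phi'=E(\hat\Phi\mid Z)$, with the cap on flips in force. The Poisson generating function gives, for every path,

$$
a_2=\exp(\Phi'-C_1)\in[e^{-2C_1},1].
$$

On $\mathcal G$, a call of Huber's algorithm is stopped by the cap with probability at most $38e^{-L/4}$. Since $E(G)=1$, we have $|\Phi'-\Phi|\leq Ce^{-L/4}$ there.

Let $w=\exp(C_0\sqrt L+C_1)\,a_1a_2$. Then $w=\exp(I^{(\ell_0)}+\Phi')$ on $\mathcal G$, and $w\leq\exp(I^{(\ell_0)}+C_1)$ everywhere. Itô's isometry gives

$$
\|I^{(\ell_0)}+\Phi-I\|_{L^2(\mathbb W)}\leq C2^{-L/2}.
$$

The exponential moments of $I$ and $I^{(\ell)}$ are bounded uniformly in $\ell$. Applying the Cauchy–Schwarz inequality on $\mathcal G$ and on $\mathcal G^c$ gives $E_0|w-e^I|\leq Ce^{-L/4}$.

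The law $\hat\pi_{\mathbf y}$ of the accepted path has density proportional to $w$ with respect to $\mathbb W(\cdot\mid\mathbf y)$. Therefore, on path space,

$$
E\|\hat\pi_{\mathbf y}-\pi_{\mathbf y}\|_{\rm TV}\leq E\Big\{\frac{2E_0(|w-e^I|\mid\mathbf y)}{\Lambda}\Big\}=2E_0|w-e^I|\leq Ce^{-L/4}. \tag{17}
$$

The choice $L=\lceil4\log(C/\varepsilon)\rceil$ gives the required accuracy.

### C.3. Reads and cost

All executions of step 1 together use $O(L^2)$ reads. Each draw of $\tilde\Phi$ needs the path at no more than four times, and each such value needs at most the two neighbouring observations.

Let $k(Z)$ be the expected number of draws in one execution of step 2. The construction gives

$$
k(Z)\leq CL^2\{1+e^{L/4}\mathbf 1(Z\notin\mathcal G)\}.
$$

Given $\mathbf y$, Wald's identity shows that the expected number of draws until acceptance is

$$
\frac{E_0(a_1k\mid\mathbf y)}{E_0(a_1a_2\mid\mathbf y)}\leq e^{2C_1}\hat\pi_{\mathbf y}(k).
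$$

By (17), $E\{\hat\pi_{\mathbf y}(\mathcal G^c)\}\leq\mathbb P(\mathcal G^c)+Ce^{-L/4}\leq Ce^{-L/4}$. Hence $E(K)\leq CL^2$.

Finally, Jensen's inequality bounds the expected number of proposals by

$$
E\{1/E_0(a_1a_2\mid\mathbf y)\}\leq e^{2C_1}E_0\big[\Lambda\{1+\exp(C_0\sqrt L-I^{(\ell_0)})\}\big]\leq Ce^{C_0\sqrt L}.
$$

Each execution of step 1 costs $O(L^2)$, which gives the bound on the total cost. $\square$

## References

Apte, A., Jones, C. K. R. T. and Stuart, A. M. (2008) A Bayesian approach to Lagrangian data assimilation. *Tellus* A, **60**, 336–347.

Bally, V. and Kohatsu-Higa, A. (2015) A probabilistic interpretation of the parametrix method. *Ann. Appl. Probab.*, **25**, 3095–3138.

Beskos, A., Papaspiliopoulos, O., Roberts, G. O. and Fearnhead, P. (2006) Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes (with discussion). *J. R. Statist. Soc.* B, **68**, 333–382.

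Blanchet, J., Jin, J. and Liu, H. (2026) Exact simulation of multivariate diffusions and bridges. *Preprint* arXiv:2610.11330.

Chen, F., Chewi, S., Rakhlin, A. and Zhang, M. S. (2026) Exact simulation of diffusions and improved algorithms for log-concave sampling. *Preprint* arXiv:2608.05022.

Clark, J. M. C. (1978) The design of robust approximations to the stochastic differential equations of nonlinear filtering. In *Communication Systems and Random Process Theory*, pp. 721–734. Sijthoff and Noordhoff.

Clark, J. M. C. and Cameron, R. J. (1980) The maximum rate of convergence of discrete approximations for stochastic differential equations. *Lect. Notes Control Inform. Sci.*, **25**, 162–171.

Crisan, D., Diehl, J., Friz, P. K. and Oberhauser, H. (2013) Robust filtering: correlated noise and multidimensional observation. *Ann. Appl. Probab.*, **23**, 2139–2160.

Crisan, D. and Ortiz-Latorre, S. (2017) A high order time discretization of the solution of the non-linear filtering problem. *Preprint* arXiv:1711.08012.

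Davis, M. H. A. (1980) On a multiplicative functional transformation arising in nonlinear filtering theory. *Z. Wahrsch. Verw. Geb.*, **54**, 125–139.

Fearnhead, P., Papaspiliopoulos, O. and Roberts, G. O. (2008) Particle filters for partially observed diffusions. *J. R. Statist. Soc.* B, **70**, 755–777.

Fearnhead, P., Papaspiliopoulos, O., Roberts, G. O. and Stuart, A. (2010) Random-weight particle filtering of continuous time processes. *J. R. Statist. Soc.* B, **72**, 497–512.

Feyel, D., de La Pradelle, A. and Mokobodzki, G. (2008) A non-commutative sewing lemma. *Electron. Commun. Probab.*, **13**, 24–34.

Giles, M. B. (2008) Multilevel Monte Carlo path simulation. *Ops Res.*, **56**, 607–617.

Gubinelli, M. (2004) Controlling rough paths. *J. Funct. Anal.*, **216**, 86–140.

Huber, M. (2016) Nearly optimal Bernoulli factories for linear functions. *Combin. Probab. Comput.*, **25**, 577–591.

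Nualart, D. (2006) *The Malliavin Calculus and Related Topics*, 2nd edn. Berlin: Springer.

Rhee, C.-H. and Glynn, P. W. (2015) Unbiased estimation with square root convergence for SDE models. *Ops Res.*, **63**, 1026–1043.

Ruzayqat, H. M. and Jasra, A. (2020) Unbiased estimation of the solution to Zakai's equation. *Preprint* arXiv:2002.01270.

Sussmann, H. J. (1991) Limits of the Wong–Zakai type with a modified drift term. In *Stochastic Analysis*, pp. 475–493. Boston: Academic Press.
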